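# A direct proof of arrowhead completeness from conditional independencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Claassen and Heskes showed that two rules, both starting from a minimal conditional independence, identify every invariant arrowhead of a causal model with latent variables and selection bias. Their proof reduces this to the completeness of the seven arrowhead rules of the FCI-algorithm. We prove the theorem directly from the definitions, without those rules and without any characterization of Markov equivalence. The proof also shows that one arbitrary separating set per pair of nonadjacent nodes is enough, whether it is minimal or not.

## 1 Introduction

Conditional independencies rarely determine a causal structure, but they can determine some of its features. One such feature is an *invariant arrowhead* at $Y$ on an edge from $X$: it says that $Y$ is not a cause of $X$ in any model with the observed independencies. The FCI-algorithm [1] finds these arrowheads with graphical orientation rules. Claassen and Heskes [2, Theorem 1] proved that two rules about independencies find them too.

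That proof, like its later version in [3], passes through the completeness theorem for the graphical rules [4, 5]. In [3] the authors suggest that a more direct argument should exist. This article gives one for arrowheads. We show that the two rules satisfy a simple property on triangles, and use it to remove any arrowhead they do not derive while keeping all independencies.

Section 2 fixes terminology and assumptions. Section 3 discusses the existing proof and the ideas we borrow. Section 4 relates independencies to edge marks, and Section 5 proves the theorem. Sections 6 and 7 give some consequences and conclude.

## 2 Graphical model preliminaries

### 2.1 Terminology

All graphs are finite and loopless, with at most one edge between two nodes. An edge is directed ($\rightarrow$), bidirected ($\leftrightarrow$) or undirected ($-$). We write $A \ast\!\!\rightarrow B$ for an edge with an arrowhead at $B$ and any mark at $A$. Node $A$ is a *parent* of $B$ if $A \rightarrow B$, and a *spouse* of $B$ if $A \leftrightarrow B$. It is an *ancestor* of $B$ if $A = B$ or there is a directed path from $A$ to $B$.

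A *walk* may repeat nodes and edges; a *path* may not. An interior occurrence of a node on a walk is a *collider* if both its edges have an arrowhead there, and a *noncollider* otherwise. A path $\langle A,B,C\rangle$ is *unshielded* if $A$ and $C$ are not adjacent.

A *forbidden cycle* is a closed walk in which every edge has an arrowhead at its forward end and at most one edge is bidirected. A graph is *ancestral* [6] if

- **(A1)** it has no forbidden cycle, and
- **(A2)** no node has both an arrowhead at it and an undirected edge.

These conditions imply:

- **(A3)** Let $A$ and $C$ be adjacent. If $A \ast\!\!\rightarrow B \rightarrow C$ or $A \rightarrow B \ast\!\!\rightarrow C$, then $A \ast\!\!\rightarrow C$. If $A \rightarrow B \rightarrow C$, then $A \rightarrow C$.

Indeed, (A2) excludes $A - C$, and each remaining alternative closes a forbidden cycle.

Distinct nodes $U,V \notin \mathbf W$ are *m-connected* given $\mathbf W$ if some path between them has all its noncolliders outside $\mathbf W$ and all its colliders among the ancestors of $\mathbf W$. Otherwise $\mathbf W$ *separates* them. We write $U \not\perp\!\!\!\perp V \mid \mathbf W$ and $U \perp\!\!\!\perp V \mid \mathbf W$, respectively. A separating set is *minimal* if no proper subset of it separates the pair.

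An ancestral graph is *maximal* (a MAG) if every nonadjacent pair has a separating set. Two MAGs are *equivalent* if they have the same separations, and then they also have the same adjacencies. A mark is *invariant* if it occurs in every MAG of the equivalence class. The *partial ancestral graph* (PAG) of the class shows exactly the invariant marks.

Walks are easier to cut and join than paths. Call a walk *open* given $\mathbf W$ if all its colliders are in $\mathbf W$ and all its noncolliders are outside $\mathbf W$. The following criterion is standard, see e.g. [7], and we use it without further mention.

**Lemma 1.** In an ancestral graph, distinct nodes $U,V \notin \mathbf W$ are m-connected given $\mathbf W$ iff some walk between them is open given $\mathbf W$.

*Proof.* An m-connecting path becomes an open walk if, at each collider outside $\mathbf W$, we insert a shortest directed path to $\mathbf W$ followed by its reverse.

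Conversely, take a shortest walk from $U$ to $V$ whose noncolliders are outside $\mathbf W$ and whose colliders are ancestors of $\mathbf W$. Suppose a node $T$ occurs twice, and delete the part in between. If the merged occurrence is a noncollider, then so was one of the old ones. If it is a collider and the first old occurrence was not, then by (A2) and (A1) the deleted part ran from $T$ along directed edges to a collider. So $T$ is an ancestor of $\mathbf W$. In every case the shorter walk still qualifies, a contradiction. □

### 2.2 Assumptions

The causal setting is that of [2]:

- an underlying causal DAG, possibly with latent and selection variables;
- the causal Markov and faithfulness conditions;
- exact knowledge of the independencies among the observed variables.

The observed independencies are then precisely the separations of a MAG. In that MAG, an edge between $X$ and $Y$ has an arrowhead at $Y$ iff, in the DAG, $Y$ is an ancestor neither of $X$ nor of a selection variable [6]. This fact only supplies the causal interpretation. Our proofs concern an arbitrary MAG, with undirected edges allowed.

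## 3 Learning invariant arrowheads

The theorem of Claassen and Heskes says that each invariant arrowhead $X \ast\!\!\rightarrow Y$ arises in at least one of two ways:

1. some minimal separating set $\mathbf W$ of a pair $U,V$ ceases to separate when $Y$ is added, and $X \in \{U,V\} \cup \mathbf W$;
2. $X$ belongs to a minimal separating set of a pair $Z,Y$, where $Z \ast\!\!\rightarrow X$ has itself been obtained in one of these two ways.

The existing proof has three layers. The first is a graphical characterization of Markov equivalence, based on discriminating paths [8]. The second is arrowhead completeness of the FCI rules [4, 5], which extends Meek's result for DAGs [9]. There one proves that the output is "balanced" on triangles and orients its remaining edges. One then checks that the result is ancestral and maximal, and that it meets the equivalence criterion. The third layer, in [2], shows that the two rules reproduce each of the seven graphical rules.

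Our proof replaces all three layers. The triangle property is proved for the two rules themselves, which leaves only two cases. Equivalence is checked by rerouting open walks, and maximality then follows at once. The hardest step of [2], the recursive search for a suitable minimal independence in its Lemmas 9 and 12, becomes the choice of one node on a walk (Lemma 5).

Several ideas are borrowed:

- The plan of proving a triangle property and then reorienting components is from [9, 4].
- Lemmas 2 and 6, and the first case distinction in Lemma 7, adapt Lemmas 2 and 6–8 of [2]. Lemma 3 is the usual reasoning behind discriminating paths [4].
- Lemma 8 uses the single mark change of Zhang and Spirtes [10] and Tian [11], with an extremal choice of edge as in [10, 12]. That some equivalent MAG has only invariant bidirected edges is known from the completeness proofs, see [10].
- Lemma 9 is a classical fact about chordal graphs, see [13, 9].

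Everything we need from this list is proved below. In related recent work, Meek and Sadeghi [14] use nodes that destroy an independence to characterize equivalence in a larger class of graphs. We do not use their results.

## 4 Edge marks from independence patterns

Fix an equivalence class, and let $\mathcal G$ be any MAG in it. For each nonadjacent pair $\{U,V\}$, fix one separating set $Sep(U,V)$.

**Definition 1.** Let $\mathbf W = Sep(U,V)$. A node $Y \notin \{U,V\} \cup \mathbf W$ *connects* $\{U,V\}$ if $U \not\perp\!\!\!\perp Y \mid \mathbf W$ and $V \not\perp\!\!\!\perp Y \mid \mathbf W$.

**Lemma 2.** Let $\mathbf W = Sep(U,V)$ and $Y \notin \{U,V\} \cup \mathbf W$. Then $Y$ connects $\{U,V\}$ iff $U \not\perp\!\!\!\perp V \mid \mathbf W \cup \{Y\}$. In that case, every edge between $Y$ and a node of $\{U,V\} \cup \mathbf W$ has an arrowhead at $Y$.

*Proof.* A walk from $U$ to $V$ that is open given $\mathbf W \cup \{Y\}$ must visit $Y$. Its parts up to the first visit and from the last visit are open given $\mathbf W$, so $Y$ connects $\{U,V\}$.

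Conversely, take walks $\pi$ from $U$ to $Y$ and $\rho$ from $Y$ to $V$, open given $\mathbf W$ and cut so that each visits $Y$ once. Their concatenation is not open given $\mathbf W$. So $Y$ is a collider on it, and it is open given $\mathbf W \cup \{Y\}$.

In particular $Y$ has an arrowhead, so by (A2) any edge with a tail at $Y$ has the form $Y \rightarrow X$. If $X = V$, append this edge to $\pi$. If $X = U$, put it before $\rho$. If $X \in \mathbf W$, insert $Y \rightarrow X \leftarrow Y$ between $\pi$ and $\rho$. Each case gives a walk from $U$ to $V$ that is open given $\mathbf W$, which is impossible. □

**Lemma 3.** Suppose $U \perp\!\!\!\perp X \mid \mathbf W$, the walk $\langle U,\dots,A,B\rangle$ is open given $\mathbf W$, and $B$ is adjacent to $X$. Then $B \in \mathbf W$ iff $B$ is a noncollider on $\langle A,B,X\rangle$.

*Proof.* The walk extended to $X$ is not open, and it can fail only at its last interior node. □

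The walk may be a single edge. So the middle node of an unshielded path $\langle A,B,C\rangle$ lies in $Sep(A,C)$ if it is a noncollider, and connects $\{A,C\}$ if it is a collider.

## 5 Arrowheads from separating sets

We write $X \triangleright Y$ for "the two rules derive an arrowhead at $Y$ on the edge from $X$".

**Definition 2.** The relation $\triangleright$ is the smallest relation on ordered pairs of adjacent nodes such that $X \triangleright Y$ whenever

- **(1)** $Y$ connects a pair $\{U,V\}$, and $X \in \{U,V\} \cup Sep(U,V)$; or
- **(2)** there is an unshielded path $\langle Z,X,Y\rangle$ with $Z \triangleright X$ and $X \in Sep(Z,Y)$.

This relation is the same for all MAGs in the class.

**Theorem 1.** For any choice of the sets $Sep(U,V)$, an edge between $X$ and $Y$ has an invariant arrowhead at $Y$ iff $X \triangleright Y$.

If the sets are chosen minimal, then by Lemma 2 each use of (1) or (2) is an instance of the corresponding rule in Section 3. Hence Theorem 1 contains Theorem 1 of [2].

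*Outline.* Lemma 4 gives soundness, and Lemmas 5–7 give the triangle property. Lemma 8 removes underived arrowheads from bidirected edges, and Lemmas 9 and 10 remove them from directed edges.

**Lemma 4.** If $X \triangleright Y$, then $X \ast\!\!\rightarrow Y$ in $\mathcal G$. If rule (2) applies, then $X \rightarrow Y$.

*Proof.* Use induction on the derivation. Rule (1) is covered by Lemma 2. In rule (2) we have $Z \ast\!\!\rightarrow X$ by induction, and $X$ is a noncollider on $\langle Z,X,Y\rangle$ by Lemma 3. So $X \rightarrow Y$ by (A2). □

The remark after Lemma 3 also gives:

- **(U)** Let $\langle A,B,C\rangle$ be unshielded. If $B$ is a collider, then $A \triangleright B$ and $C \triangleright B$. If $B$ is a noncollider and $A \triangleright B$, then $B \triangleright C$.

The next lemma passes from an arbitrary separating set to one of the chosen sets.

**Lemma 5.** Let $X$ and $Y$ be adjacent. If $U \perp\!\!\!\perp X \mid \mathbf W$ and $U \not\perp\!\!\!\perp Y \mid \mathbf W$ for some $U$ and $\mathbf W$, then $X \triangleright Y$.

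*Proof.* Take a walk $\langle V_0,\dots,V_n\rangle$ from $U$ to $Y$ that is open given $\mathbf W$. It avoids $X$, since $U \perp\!\!\!\perp X \mid \mathbf W$. Node $V_n$ is adjacent to $X$ and $V_0$ is not. Let $V_i$ be the last node not adjacent to $X$, and put $\mathbf W' = Sep(V_i,X)$.

We claim that $V_j \in \mathbf W'$ iff $V_j \in \mathbf W$, for $j = i+1,\dots,n$. If this holds for the indices strictly between $i$ and $j$, then $\langle V_i,\dots,V_j\rangle$ is open given $\mathbf W'$. Also $\langle V_0,\dots,V_j\rangle$ is open given $\mathbf W$. By Lemma 3, each of the two memberships is equivalent to $V_j$ being a noncollider on $\langle V_{j-1},V_j,X\rangle$. The claim follows by induction.

Hence $Y \notin \mathbf W'$, and $\langle V_i,\dots,V_n\rangle$ is open given $\mathbf W'$. As $Y$ is adjacent to $X$, it connects $\{V_i,X\}$, and rule (1) applies. □

**Example** (reduced from [2, Figure 3]). In $U \rightarrow W \leftrightarrow Y \leftarrow X$, the hypothesis holds with $\mathbf W = \{W\}$. If $Sep(U,X) = \varnothing$, then $Y$ does not connect $\{U,X\}$. The proof selects the pair $\{W,X\}$, which $Y$ does connect.

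**Lemma 6.** If $Z \triangleright X$, $X \rightarrow Y$ in $\mathcal G$, and $Z$ is adjacent to $Y$, then $Z \triangleright Y$.

*Proof.* Suppose $Z \triangleright X$ by rule (1), with $X$ connecting $\{U,V\}$. By Lemma 2, $Y \notin \{U,V\} \cup Sep(U,V)$. The open walks from $U$ and $V$ to $X$ stay open when $X \rightarrow Y$ is appended. So $Y$ connects $\{U,V\}$, and $Z \triangleright Y$.

Suppose instead that $Z \triangleright X$ by rule (2), from $A \triangleright Z$ with $Z \in Sep(A,X)$. Then $A \ast\!\!\rightarrow Z \rightarrow X$ by Lemma 4, and $Z \rightarrow Y$ by (A3). Note that $A \neq Y$, as $A$ is not adjacent to $X$. If $A$ is not adjacent to $Y$, then (U) gives $Z \triangleright Y$. Otherwise (A3) gives $A \ast\!\!\rightarrow Y \leftarrow X$. Then $Y$ connects $\{A,X\}$, and rule (1) gives $Z \triangleright Y$. □

**Lemma 7 (triangle property).** If $X \triangleright Y$ and $Z$ is adjacent to both $X$ and $Y$, then $X \triangleright Z$ or $Z \triangleright Y$.

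*Proof.* Use induction on the derivation of $X \triangleright Y$.

*Rule (1).* Let $Y$ connect $\{U,V\}$, with $\mathbf W = Sep(U,V)$ and $X \in \{U,V\} \cup \mathbf W$. If $Z \in \{U,V\} \cup \mathbf W$, then $Z \triangleright Y$. If $Z$ connects $\{U,V\}$, then $X \triangleright Z$. Otherwise $\mathbf W$ separates $Z$ from $U$ or from $V$, and Lemma 5 gives $Z \triangleright Y$.

*Rule (2).* Let $A \triangleright X$ and $X \in Sep(A,Y)$. Then $X \rightarrow Y$ and $A \neq Z$. If $Z \triangleright X$, Lemma 6 gives $Z \triangleright Y$, so assume that $Z \triangleright X$ fails.

If $A$ is not adjacent to $Z$, then (U) applied to $\langle A,X,Z\rangle$ gives $X \triangleright Z$. If it is adjacent, the induction hypothesis for $A \triangleright X$ gives $A \triangleright Z$. Now consider the unshielded path $\langle A,Z,Y\rangle$. If $Z$ is a noncollider, then $Z \triangleright Y$ by (U). If $Z$ is a collider, it connects $\{A,Y\}$, and $X \triangleright Z$ by rule (1). □

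We now turn to the arrowheads that are not derived.

**Lemma 8.** Let $\mathcal G$ have the fewest bidirected edges in its class. Then $X \leftrightarrow Y$ implies $X \triangleright Y$.

*Proof.* Suppose not. Order the nodes so that parents precede their children. Among the counterexamples $(X,Y)$, take $Y$ as early as possible, and then $X$ as late as possible. Let $\mathcal G'$ be $\mathcal G$ with $X \leftrightarrow Y$ replaced by $Y \rightarrow X$. We show that $\mathcal G'$ is in the class, using the following shortcut.

> **(S)** Let $A \ast\!\!\rightarrow Q_1 \leftrightarrow \cdots \leftrightarrow Q_k = Y$ be a walk in $\mathcal G$, with $k \geq 1$, $A \neq X$, and $Q_1,\dots,Q_{k-1}$ parents of $X$. Then $A \ast\!\!\rightarrow X$. If $A \rightarrow Q_1$, then $A \rightarrow X$.

*Proof of (S).* Suppose $A$ is not adjacent to $X$. Then Lemma 3 shows in turn that $Q_1,\dots,Q_{k-1}$ lie in $Sep(A,X)$ and that $Y$ does not. So $Y$ connects $\{A,X\}$ and $X \triangleright Y$, contrary to assumption. Thus $A$ is adjacent to $X$. For $k > 1$, apply (A3) to $A \ast\!\!\rightarrow Q_1 \rightarrow X$. For $k = 1$ there are two cases.

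- Let $A \rightarrow Y$. Then $A \ast\!\!\rightarrow X$ by (A3). If $A \leftrightarrow X$, then $X \triangleright A$ by the choice of $Y$, and Lemma 7 gives $X \triangleright Y$ or $Y \triangleright A$. The first is false by assumption and the second by Lemma 4. So $A \rightarrow X$.
- Let $A \leftrightarrow Y$. By (A2), the only alternative to $A \ast\!\!\rightarrow X$ is $X \rightarrow A$. In that case $A \triangleright Y$ by the choice of $X$, and Lemma 7 gives $A \triangleright X$ or $X \triangleright Y$. Again both are false.

*$\mathcal G'$ is ancestral.* Condition (A2) is inherited. On a forbidden cycle in $\mathcal G'$, each use of $Y \rightarrow X$ is preceded by an edge $A \ast\!\!\rightarrow Y$ with $A \neq X$. Replacing each such pair by the edge $A \ast\!\!\rightarrow X$ from (S) would give a forbidden cycle in $\mathcal G$.

*$\mathcal G'$ has the same separations.* Let $\mathcal H$ be either graph. Let $\pi$ be a shortest walk between two given nodes outside $\mathbf W$ that is open given $\mathbf W$ in $\mathcal H$. The graphs differ in one mark, so $\pi$ is open in both unless, read in one of its two directions, it contains

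- (i) $\langle X,Y,X\rangle$, or
- (ii) $\langle B,Y,X\rangle$ with $B \neq X$ and $B \ast\!\!\rightarrow Y$.

In case (i), both edges have an arrowhead at $X$. Replacing the three nodes by a single $X$ therefore gives a shorter open walk.

In case (ii), go backwards along $\pi$, starting at $B$. Stop at the first node $A$ that is outside $\mathbf W$ or is not a parent of $X$ in $\mathcal G$. Such a node exists, because the ends of $\pi$ are outside $\mathbf W$. The nodes passed over lie in $\mathbf W$ and so are colliders. Hence this part of $\pi$ is a walk $A \ast\!\!\rightarrow Q_1 \leftrightarrow \cdots \leftrightarrow Q_k = Y$ as in (S). Here $A \neq X$, since either $A = B$ or $Q_1 \rightarrow X$.

Replace the part from $A$ to $X$ by the edge $A \ast\!\!\rightarrow X$. The mark at $X$ is unchanged, so only $A$ needs checking.

- If $A \notin \mathbf W$, then by (S) it gains no arrowhead. It remains a noncollider or an end of the walk.
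- If $A \in \mathbf W$, then it is not a parent of $X$ in $\mathcal G$, so $A \leftrightarrow X$ in $\mathcal G$. The same holds in $\mathcal H$: if $\mathcal H = \mathcal G'$, then $Y$ occurs as a noncollider on $\pi$, so $Y \notin \mathbf W$ and $A \neq Y$. Thus $A$ remains a collider.

Again we have a shorter open walk. So neither case occurs, and $\pi$ is open in both graphs.

Since $\mathcal G'$ has the adjacencies and separations of $\mathcal G$, it is maximal and belongs to the class. But it has fewer bidirected edges, a contradiction. □

For directed edges we need one fact about orderings. A *clique* is a set of pairwise adjacent nodes. An ordering of the nodes of a graph is *perfect* if the earlier neighbours of each node form a clique. Equivalently, directing all edges from earlier to later creates no unshielded collider.

**Lemma 9.** If a graph has a perfect ordering, then for any clique $\mathbf K$ it has a perfect ordering that starts with the nodes of $\mathbf K$.

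*Proof.* Use induction on the number of nodes. Let $T$ be last in a perfect ordering, so that its neighbours form a clique $\mathbf N$. If $T \notin \mathbf K$, order the other nodes perfectly starting with $\mathbf K$, and append $T$. If $T \in \mathbf K$, order the other nodes perfectly starting with $\mathbf N$, and insert $T$ directly after $\mathbf N$. The initial clique $\mathbf N \cup \{T\}$ contains $\mathbf K$ and can be permuted freely. □

**Lemma 10.** Let $\mathcal G$ be as in Lemma 8. If $X \rightarrow Y$ in $\mathcal G$ and $X \triangleright Y$ fails, then some equivalent MAG has a tail at $Y$ on this edge.

*Proof.* Call an edge *plain* if $\triangleright$ holds in neither direction. Let $\mathbf C$ be the set of nodes reachable from $Y$ along plain edges. It contains $X$, by Lemma 4.

*Structure of $\mathbf C$.* Suppose $A \triangleright B$, and let a plain edge join $B$ to $B'$. Then $A \neq B'$, and $A$ is adjacent to $B'$ by (U). Lemma 7 gives $A \triangleright B'$. If also $B \triangleright A$, it gives $B' \triangleright A$.

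So if $A \triangleright B$ holds for one $B \in \mathbf C$, it holds for all, and in particular $A \notin \mathbf C$. All edges within $\mathbf C$ are therefore plain. By Lemma 8 and (U):

- **(a)** Within $\mathbf C$ there is no bidirected edge and no unshielded collider.

An edge between $\mathbf C$ and an outside node is not plain. By Lemmas 4 and 8, its arrowheads are exactly the derived ones. The propagation above therefore also gives:

- **(b)** If $A \notin \mathbf C$ and $A \ast\!\!\rightarrow B$ for some $B \in \mathbf C$, then $A$ is a parent of every node of $\mathbf C$, or a spouse of every node of $\mathbf C$.

*Construction.* Form $\mathcal G'$ by changing only the edges within $\mathbf C$. If there is no node $A$ as in (b), make them all undirected. Otherwise, by (b) and (A2), no undirected edge meets $\mathbf C$. By (a), $\mathbf C$ then induces a DAG without unshielded colliders, whose topological orderings are perfect. Use Lemma 9 to redirect its edges along a perfect ordering that starts with $Y$.

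In both cases $\mathcal G'$ satisfies (a), (b) and (A2), and has the required tail at $Y$. A forbidden cycle in $\mathcal G'$ cannot lie within $\mathbf C$. By (b), each of its passages through $\mathbf C$ could be replaced by the last node of that passage, giving a forbidden cycle in $\mathcal G$. So $\mathcal G'$ is ancestral.

*Separations.* Take a walk between two nodes outside $\mathbf W$ that is open given $\mathbf W$ in one of the two graphs. Let $\sigma$ be a maximal subwalk within $\mathbf C$, possibly a single node. Call a side of $\sigma$ *entered* if the walk has an adjoining edge on that side with an arrowhead at $\sigma$. On a side that is not entered, the end node of $\sigma$ is an end of the walk or has a tail on the adjoining edge. That node is outside $\mathbf W$, and no change within $\mathbf C$ can make it a collider.

- *Both sides are entered.* By (A2), following the arrows into $\sigma$ leads to a collider $M$ on $\sigma$, and $M \in \mathbf W$. Using (b), replace $\sigma$ by $M$ alone, which is again a collider.
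- *Exactly one side is entered.* Using (b), replace $\sigma$ by its end node on the other side.
- *Neither side is entered.* By (a), any node $M \in \mathbf W$ on $\sigma$ occurs as $P \rightarrow M \leftarrow Q$ within $\sigma$, with $P$ and $Q$ equal or adjacent. Both have a tail on the walk, so both are outside $\mathbf W$. Skipping each such $M$ shows that the ends of $\sigma$ are joined within $\mathbf C \setminus \mathbf W$. Replace $\sigma$ by a shortest path between them in $\mathbf C \setminus \mathbf W$. Its consecutive triples are unshielded, so by (a) it has no collider in either graph.

By (b), none of these replacements changes a mark at a node outside $\mathbf C$. Making them for every $\sigma$ gives a walk with the same ends that is open in both graphs. So $\mathcal G'$ has the separations and adjacencies of $\mathcal G$, and is an equivalent MAG. □

*Proof of Theorem 1.* If $X \triangleright Y$, then by Lemma 4 every MAG in the class has the arrowhead. Suppose $X \triangleright Y$ fails, and take $\mathcal G$ with the fewest bidirected edges. By Lemma 8 the edge is not bidirected in $\mathcal G$. So either it already has a tail at $Y$, or it is $X \rightarrow Y$ and Lemma 10 gives an equivalent MAG in which it does. In neither case is there an invariant arrowhead at $Y$. □

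## 6 Extensions

Lemma 11 of [2] states that a single minimal separating set per pair suffices, and needs a second pass through the graphical rules. Here it is part of Theorem 1, and minimality is not required. Since rule (1) does not depend on earlier orientations, we obtain a two-stage procedure.

**Corollary 11.** Given one separating set for each nonadjacent pair, all invariant arrowheads are found by applying rule (1) wherever possible and then closing under rule (2). On $n$ nodes this takes at most $n-2$ further independence tests per nonadjacent pair.

*Proof.* Apply Theorem 1. By Lemma 2, one test decides whether a given node connects a given pair. □

A reader who accepts arrowhead completeness of FCI, as [2] does, can stop after Lemma 7. In the notation of [2], induction over the graphical rules shows that every arrowhead they place is derived:

- $\mathcal R0$b and $\mathcal R1$ follow from (U), and $\mathcal R3$ is an instance of rule (1).
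- $\mathcal R2$a, $\mathcal R2$b and the arrowhead at $Y$ in $\mathcal R4$a and $\mathcal R4$b follow from Lemmas 7 and 4.
- For the discriminating path $\langle X,Z_1,\dots,Z_k,Z,Y\rangle$ in $\mathcal R4$b, Lemma 3 puts $Z_1,\dots,Z_k$ in $Sep(X,Y)$ and leaves out $Z$. So $Z$ connects $\{X,Y\}$, and rule (1) gives both arrowheads at $Z$.

## 7 Conclusion

We have proved the arrowhead theorem of Claassen and Heskes, selection bias included, from the definitions of an ancestral graph and of m-separation. The two rules satisfy the triangle property, and this allows every underived arrowhead to be removed in some equivalent MAG. This supplies, for arrowheads, the direct argument anticipated in [3]. We have not addressed invariant tails, where one must instead construct equivalent graphs with an additional arrowhead.
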